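# A SQUARE-ROOT LAW FOR RANDOM ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Transformer with frozen random attention patterns can still tell contexts apart, provided its feed-forward layers are large enough. We determine how much context such a model can use at a given size. First, we prove that $T$ dense random heads of size $S$, with $P$ trained bits, extract at most about $S\sqrt{TP}+TS^2$ nats from the context, summed over all $N$ positions. The bound holds for every task, at every depth, for arbitrary position-wise maps, and even if training knows the patterns exactly. Second, we give a matching construction. With $L$ layers and embedding size $D$, copying the previous token goes from chance to perfect accuracy at $LD^2=N^{1+o(1)}$. This threshold holds for random Softmax patterns from constant logit scale up to $o(\sqrt{\log N})$, whereas polylogarithmic size suffices from scale $5\sqrt{\log N}$ on. As an application, we show that in masked language modeling on Markov text, the best improvement of dense random attention over the unigram loss is $\min\{1,D\sqrt{L/N}\}$, up to factors $N^{o(1)}$.

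## 1 INTRODUCTION

Self-attention decides which positions exchange information, and feed-forward layers process what arrives. Experiments suggest that the first decision can sometimes be left to chance: models with frozen random patterns perform well on several tasks (Tay et al., 2021; Dong et al., 2025).

The paper *Exploring Non-linearity in Attention*, cited below as ENA, offers an explanation. Its Proposition 5.3 shows that any positive pattern, preceded by a feed-forward layer, separates the occurrences of [MASK] in $n$ given sequences. In this sense a random pattern is as expressive as a trained one. The construction has width of order $nN$, however, and concerns only the training set. Two questions remain.

**How much context can training extract from a random pattern?** A random pattern has full rank, so it has no evident communication bottleneck. The other parameters are chosen after it is drawn, and a deep model might learn to undo its mixing. A lower bound must exclude every way of doing so, including discontinuous ones.

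**Are all random patterns equally useful?** The separation property holds for every positive pattern, so it cannot distinguish diffuse patterns from nearly sparse ones. ENA names sparsity as a direction it leaves open.

Our answers are as follows.

- Theorem 4.1 bounds the benefit of context by roughly $S\sqrt{TP}+TS^2$ on every task. By Corollary 4.2, dense random attention does essentially no better than broadcasting one summary of that length to all positions.
- Proposition 5.1 attains the bound. At polylogarithmic size, a dense random model can move $N^{1/2+o(1)}$ tokens. Uniform attention can move only polylogarithmically many, and one well-chosen pattern can move all $N$.
- Proposition 5.2 and Theorem 5.1 locate a transition at logit scale $\sqrt{\log N}$, where the size needed to copy the previous token falls from $N^{1+o(1)}$ to polylogarithmic.
- Theorem 6.1 determines the optimal gain over the unigram loss in masked language modeling, up to factors $N^{o(1)}$.

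## 2 RELATED WORK

**Frozen and Random Attention.** Tay et al. (2021) apply Softmax to a frozen random matrix. Dong et al. (2025) introduce MixiT, which uses Gaussian patterns. They prove that its forward pass is stable, and observe that it succeeds at memorization but fails at retrieval. Liu, Andoni & Hsu (2026) prove universality for Transformers with random weights and trained embeddings. Their patterns still depend on the input and on training, so their setting differs from ours.

**Lower Bounds for Sequence Models.** Sanford, Hsu & Telgarsky (2024) treat one attention layer, and Arora et al. (2024) treat recurrent and gated convolutional models. The closest result is by Altabaa, Schnabel & Tomlinson (2026), who prove a retrieval lower bound for deep causal models with uniform attention. To our knowledge, no earlier bound addresses the cost of randomness for dense patterns at arbitrary depth. Our hard tasks are easy for a single hand-chosen pattern, so input-independence alone cannot explain their difficulty.

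**Sources of the Techniques.** An unknown Gaussian channel reveals only the Gram matrix of its inputs, as is familiar from non-coherent communication (Marzetta & Hochwald, 1999). Running many instances to dilute advice is standard in cryptography (see Chung et al., 2020), and tracking their Gram matrix is the idea behind the replica method. We combine these ideas with a reverse hypercontractive inequality derived from Bobkov, Gentil & Ledoux (2001), and with the reverse heat flow of Erdős et al. (2010). Our constructions adapt interference cancellation for $k$ pairs by about $k^2$ relays (Dana & Hassibi, 2006; Rankov & Wittneben, 2007), and two-phase routing (Valiant & Brebner, 1981).

## 3 PRELIMINARIES

### 3.1 TRANSFORMERS WITH RANDOM PATTERNS

Each head $t\in[T]$ and position $i\in[N]$ has a weight vector $a_{t,i}\in\mathbb R^N$. These vectors are independent and identically distributed. Column $i$ of the pattern $A_t$ is $a_{t,i}/Z_{t,i}$. We consider two ensembles with independent entries.

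- **Gaussian:** the entries are standard normal, and $Z_{t,i}=\sqrt N$.
- **Softmax at scale $\beta$:** the entries are $e^{\beta z}$ with $z$ standard normal, and $Z_{t,i}=\sum_j a_{t,i,j}$.

We call the patterns **dense** if they are Gaussian, or Softmax with $\beta_0\le\beta=o(\sqrt{\log N})$ for a constant $\beta_0>0$.

Let $\mathbb F_p=2^{-p}\mathbb Z\cap[-2^p,2^p]$, and let $\lfloor\cdot\rceil$ round to the nearest element of $\mathbb F_p$. A Transformer adds a token embedding and a learned positional embedding to form $X\in\mathbb R^{D\times N}$. It then applies $L$ pairs of layers

$$\mathcal F_{SA}(X)=X+\sum_{h=1}^H W_O^{(h)}\lfloor W_V^{(h)}X\rceil A^{(h)},$$

$$\mathcal F_{FF}(X)=X+W_2\,\sigma_R(W_1X+b_1\mathbf 1^\top)+b_2\mathbf 1^\top ,$$

and decodes each column to logits by an affine map. Here $\sigma_R$ is ReLU, and each of the $T=HL$ heads has size $S$ and its own pattern. All trainable parameters lie in $\mathbb F_p$.

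We write $\mathcal T(D,L)$ for this class with $H=\lfloor D/S\rfloor$ and feed-forward width $4D$. For this class the vocabulary is fixed, and $S,p$ are at most polylogarithmic in $N$. We also assume $L\ge4$, $p\ge c_0\log N$ and $D\ge c_0S\log N$, for a large constant $c_0$. "With high probability" means with probability $1-O(1/N)$ over the patterns.

### 3.2 ARBITRARY POSITION-WISE MAPS

The lower bound holds in a much larger model.

**Definition 3.1** (Network). A network processes $T$ heads in order. At head $t$, position $j$ computes $v_{t,j}\in\mathbb F_p^S$ from its token $x_j$ and everything it has received. Position $i$ then receives

$$\Big(\sum_j a_{t,i,j}v_{t,j},\ \ \sum_j a_{t,i,j},\ \ \sum_j v_{t,j}\Big).$$

Finally, each position computes an output from its token and everything it has received. All maps are arbitrary measurable functions. They may depend on the position, but have no other access to the weights.

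Every parameter setting of a Transformer defines a network, with division by zero defined arbitrarily. The definition also covers layer normalization, gating, and the bidirectional form of the centered MixiT pattern. A layer whose heads share one pattern, as in Definition 5.1 of ENA, counts as one head of size $HS$.

We model training by fixing a family of at most $2^P$ networks, and allowing any member to be selected after the weights are drawn.

**Assumption 3.1.** Up to a deterministic scale factor, each weight vector has the law of $b+g$, where $g\sim\mathcal N(0,I_N)$ is independent of $b$. There are $B,\kappa\ge1$ such that $b\in[-B,B]^N$ and, for every bounded measurable $f$,

$$\log\mathbb E\exp\Big(\inf_{b'\in\mathbb R^N}\Big\{f(b')+\frac{\|b-b'\|^2}{2\kappa}\Big\}\Big)\le\mathbb E f(b).\tag{1}$$

Gaussian patterns satisfy this with $b=0$ and $B=\kappa=1$. Proposition 4.1 handles Softmax patterns.

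### 3.3 FORMULATION OF A TASK

**Definition 3.2** (Task). A task consists of a finitely supported random sample $\xi$, which determines the input $x$, and measurable rewards $r_i(\xi,o_i)\in[-\infty,\infty)$ that are bounded above. It does not depend on the patterns. The total reward of outputs $o=(o_1,\dots,o_N)$ is $\mathcal R(\xi,o)=\sum_i r_i(\xi,o_i)$.

A **context-free rule** has the form $\psi(x)=(\psi_1(x_1),\dots,\psi_N(x_N))$. The **baseline** of the task is

$$\Lambda=\sup_{\psi\text{ context-free}}\log\mathbb E\,e^{\mathcal R(\xi,\psi(x))}.$$

For example, suppose that some positions must guess $k$ uniform bits held by the other positions. Give reward $\log 2$ for each correct bit and $-\infty$ for each wrong one. Then $\Lambda=0$, while a model that moves all the bits earns $k\log2$.

## 4 THE SQUARE-ROOT LAW

**Theorem 4.1** (Square-root law). *Suppose Assumption 3.1 holds. Fix a task and a family of at most $2^P$ networks with $T$ heads of size $S$, where $P\ge1$. Put*

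$$q=\log(3N^2B\cdot16^p),\qquad C=21\kappa\big(S\sqrt{qTP}+qTS^2\big).$$

*With probability at least $1-e^{-P}$ over the weights, every network $\mathcal F$ in the family satisfies*

$$\mathbb E_\xi\,\mathcal R(\xi,\mathcal F(x))\le\Lambda+C.$$

All proofs for this section are in Appendix A. The idea is to run one network on $m$ independent samples with the same weights. For Gaussian weights, the law of what a head delivers depends only on the Gram matrix of its values. This matrix has about $(mS)^2$ entries, however long the sequence is. Once all the Gram matrices are fixed, attention supplies only noise. Per sample, guessing these matrices costs about $qTS^2m$, and guessing the trained parameters costs $P/m$. Balancing the two costs gives the square root.

**Proposition 4.1** (Softmax patterns). *For dense Softmax patterns and $T\le N^2$, the weights can be coupled to agree, with high probability, with weights satisfying Assumption 3.1 for some $B,\kappa=N^{o(1)}$.*

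When $LD\le N$, the class $\mathcal T(D,L)$ has $T\le LD$ heads and $O(ND+LD^2)=O(ND)$ parameters. Taking $P=O(pND)$ gives the following.

**Corollary 4.1.** *Let the patterns be dense and $LD\le N$. For each task, with high probability, every $\mathcal F\in\mathcal T(D,L)$ satisfies*

$$\mathbb E\,\mathcal R(\xi,\mathcal F(x))\le\Lambda+N^{o(1)}D\sqrt{LN}.$$

Theorem 4.1 also has a structural form. A **$k$-bit pooling predictor** computes one summary $s(x)\in\{0,1\}^k$ and outputs $\psi_i(x_i,s(x))$ at position $i$.

**Corollary 4.2** (Reduction to pooling). *In Theorem 4.1, suppose the output set is finite and $0\le\mathcal R\le1$. For each $\varepsilon\in(0,1/2]$ there is an $O(C/\varepsilon)$-bit pooling predictor such that, with probability at least $1-e^{-P}$, no network in the family exceeds its expected reward by more than $3\varepsilon$.*

Thus a dense random Transformer of polylogarithmic size is matched, on any such task, by a summary of $N^{1/2+o(1)}$ bits.

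## 5 ROUTING WITH RANDOM PATTERNS

Let $J\subseteq[N]$ and let $\tau:J\to[N]$ be injective. A Transformer **routes** $\tau$ if, on every input, designated coordinates of its final hidden state hold the one-hot code of $x_{\tau(i)}$ for $i\in J$, and zero for $i\notin J$. All proofs for this section are in Appendix B.

**Proposition 5.1** (Dense patterns). *There is $c>0$ such that, for dense patterns and any fixed $\tau$ with*

$$|J|\le \frac{c\,D\sqrt{LN}}{S\log N},$$

*with high probability some member of $\mathcal T(D,L)$ routes $\tau$.*

The construction uses $k^2$ positions as relays between two heads. Each relay multiplies what it receives by one trained number. These numbers cancel the interference among $k$ tokens.

**Remark 5.1** (Sharpness in $S$, $T$ and $P$). Use $R$ rounds with $h$ pairs of heads each, where $Rk^2\le N$ and $Rhk\le N/2$. Then $T=2Rh$, and only $P=O(Rhk^2\log N)$ bits depend on the patterns. The same relay numbers work for all $S$ coordinates of a head. The network therefore moves $SRhk$ bits between disjoint sets of positions holding $S$-bit tokens. For Gaussian patterns, $p=O(\log N)$ and $S\le k$, this matches Theorem 4.1 within a factor $O(\log N)$.

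**Proposition 5.2** (Sharp patterns). *Consider Softmax patterns with $\beta\ge5\sqrt{\log N}$. There are $S,L=O(\log N)$ and $D=O(\log^7N)$ such that, with high probability, every injection $\tau$ is routed by some member of $\mathcal T(D,L)$.*

Now let the tokens be independent and uniform on $V\ge2$ symbols. The **previous-token accuracy** is the expected fraction of positions $i\ge2$ whose largest logit identifies $x_{i-1}$. One hand-chosen pattern achieves accuracy $1$ at a size independent of $N$.

**Theorem 5.1** (Copying the previous token). *Fix $\varepsilon>0$. Each statement holds with high probability.*

1. *For dense patterns and $LD^2\le N^{1-\varepsilon}$, every member of $\mathcal T(D,L)$ has accuracy at most $1/V+N^{-\varepsilon/4+o(1)}$.*
2. *For dense patterns and $LD^2\ge N^{1+\varepsilon}$, some member has accuracy $1$.*
3. *For Softmax patterns with $\beta\ge5\sqrt{\log N}$, accuracy $1$ is attained with polylogarithmic $S$, $D$ and $L$.*

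Both Softmax regimes have strictly positive patterns, so Proposition 5.3 of ENA applies equally to them. Their costs differ by a factor $N^{1-o(1)}$.

## 6 MASKED LANGUAGE MODELING

Let the text $w_1,\dots,w_N$ be a stationary, irreducible, aperiodic Markov chain on a fixed vocabulary. Write $\pi$ for its stationary law, and assume that adjacent tokens have mutual information $I>0$. Each token is replaced by [MASK] independently with a fixed probability $\rho\in(0,1)$.

A model that outputs distributions $o_i$ has loss

$$\mathcal L(\mathcal F)=\frac1{\rho N}\,\mathbb E\sum_{i\text{ masked}}-\log o_i(w_i).$$

The unigram predictor has loss equal to the entropy $\mathsf H(\pi)$. One hand-chosen previous-token pattern improves this by $(1-\rho)I-o(1)$.

**Theorem 6.1.** *For dense patterns, with high probability,*

$$\mathsf H(\pi)-\min_{\mathcal F\in\mathcal T(D,L)}\mathcal L(\mathcal F)=N^{\pm o(1)}\min\Big\{1,\ D\sqrt{L/N}\Big\}.$$

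*More generally, in the setting of Theorem 4.1, with probability at least $1-e^{-P}$ every network in the family has loss at least $\mathsf H(\pi)-O(C/N)$.*

The proof is in Appendix C. By the second statement and Proposition 4.1, if $T,S,p=N^{o(1)}$, then any constant improvement over the unigram loss requires $P\ge N^{2-o(1)}$. The model must train almost as many bits as a frozen pattern has entries, although the language has a description of constant size.

## 7 CONCLUSION

Training can extract context from dense random attention, but the amount grows only as the square root of the number of trained bits. This law determines the size needed to copy a neighboring token and the attainable gain in masked language modeling. Sharp random patterns escape it.

**Limitation:** The results concern bidirectional patterns drawn independently across layers, and values of finite precision. Causal masks and random query and key matrices are not covered. The constructions do not show that gradient descent finds the required parameters. We have not determined the behavior between the two Softmax regimes, or whether Theorem 4.1 is sharp when $P/T$ is much larger than $N$.

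# Appendix

## A PROOF OF SECTION 4

### A.1 PROOF OF THEOREM 4.1

Absorb the scale factor into the position-wise maps, so that $a=b+g$. Set

$$\gamma=\frac1{1+2\kappa},\qquad \Gamma=N^{-1}\mathbb Z^N\cap[-B,B]^N .$$

**Step 1: One head.** We replace the independent means $b$ of the $N$ positions by one common mean.

**Lemma A.1.** *For bounded measurable $U_1,\dots,U_N:\mathbb R^N\to[0,\infty)$,*

$$\prod_i\mathbb E\big[U_i(a)^\gamma\big]\le2\max_{c\in\Gamma}\prod_i\big(\mathbb E\,U_i(c+g)\big)^\gamma .$$

*Proof.* We may assume that each $U_i$ is bounded away from zero, by adding a constant and letting it tend to zero. Fix $b,c$ and put $w=b-c$. A Gaussian change of measure and Hölder's inequality give

$$\mathbb E_g\big[U_i(b+g)^\gamma\big]=\mathbb E_g\big[U_i(c+g)^\gamma e^{\langle w,g\rangle-\|w\|^2/2}\big]\le\big(\mathbb E_gU_i(c+g)\big)^\gamma\exp\frac{\gamma\|w\|^2}{2(1-\gamma)} .$$

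The last exponent equals $\|w\|^2/(4\kappa)$.

For $b'\in\mathbb R^N$, obtain $c(b')\in\Gamma$ by projecting onto $[-B,B]^N$ and rounding toward zero. For $b$ in this cube,

$$\|b-c(b')\|^2\le2\|b-b'\|^2+2/N.$$

Put $f_i(b')=\gamma\log\mathbb E_gU_i(c(b')+g)$. Then, for every $b'$,

$$\log\mathbb E_g\big[U_i(b+g)^\gamma\big]\le f_i(b')+\frac{\|b-b'\|^2}{2\kappa}+\frac1{2N}.$$

Inequality (1) yields $\log\mathbb E[U_i(a)^\gamma]\le\mathbb Ef_i(b)+1/(2N)$. Sum over $i$, bound the expectation of $\sum_if_i(b)$ by its maximum, and use $e^{1/2}\le2$. ∎

**Step 2: Replicas.** Fix one network, an integer $m\ge1$, and samples $\xi^1,\dots,\xi^m$. Run the network on each sample with the same weights, and denote its values in run $s$ by $v^s_{t,j}$.

Put $d=mS+1$. Let $X_t\in\mathbb Z^{N\times d}$ have $j$-th row $(1,2^pv^1_{t,j},\dots,2^pv^m_{t,j})$, and define

$$G_t=X_t^\top X_t,\qquad Y_{t,i}=X_t^\top a_{t,i},\qquad h_{t,i}=(G_u,Y_{u,i})_{u\le t}.$$

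Everything position $i$ receives at head $t$, in any run, is a fixed linear function of $Y_{t,i}$ and the first row of $G_t$. These linear functions and the network's output map define an output $o_i^s(h)$ for every formal history $h$ of length $T$. For fixed $h$, this output depends on the samples only through $x_i^s$. Put

$$U_i(h)=\exp\sum_{s=1}^m r_i\big(\xi^s,o_i^s(h)\big).$$

Let $\mathcal M$ be the set of pairs $(G,\mu)$ such that:

- $G$ is a positive semidefinite integer $d\times d$ matrix with entries of size at most $N16^p$;
- $\mu\in N^{-1}\mathbb Z^d$ has entries of size at most $NB4^p$.

Then $(G_t,X_t^\top c)\in\mathcal M$ for every $c\in\Gamma$. Each of the $d(d+3)/2\le5m^2S^2$ free entries has at most $e^q$ values, so

$$2|\mathcal M|\le e^{6qm^2S^2}.\tag{2}$$

**Step 3: Removing the heads.** Let $\mathbf M=(\widetilde G_u,\mu_u)_{u>t}\in\mathcal M^{T-t}$. Given a history $h$ of length $t$, extend it by $(\widetilde G_u,\widetilde Y_u)_{u>t}$, where the $\widetilde Y_u\sim\mathcal N(\mu_u,\widetilde G_u)$ are independent. Let $U_i^{\mathbf M}(h)$ be the expectation of $U_i$ on this extension. Define

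$$\Phi_t=\sum_{\mathbf M\in\mathcal M^{T-t}}\mathbb E_a\prod_iU_i^{\mathbf M}(h_{t,i})^\gamma .$$

We claim that $\Phi_t\le2\Phi_{t-1}$. Fix $\mathbf M$ and condition on the weights of all heads before $t$. This fixes $X_t$, $G_t$ and every $h_{t-1,i}$. The vectors $a_{t,i}$ remain independent, so the conditional expectation of the product factors over $i$. Apply Lemma A.1 to the functions

$$a\longmapsto U_i^{\mathbf M}\big(h_{t-1,i},(G_t,X_t^\top a)\big).$$

Since $X_t^\top(c+g)\sim\mathcal N(X_t^\top c,G_t)$, the conditional expectation is at most

$$2\max_{c\in\Gamma}\prod_iU_i^{((G_t,X_t^\top c),\mathbf M)}(h_{t-1,i})^\gamma\le2\sum_{M\in\mathcal M}\prod_iU_i^{(M,\mathbf M)}(h_{t-1,i})^\gamma .$$

Taking expectations and summing over $\mathbf M$ proves the claim. Hence

$$\mathbb E_a\exp\Big(\gamma\sum_s\mathcal R(\xi^s,\mathcal F(x^s))\Big)=\Phi_T\le2^T\sum_{\mathbf M\in\mathcal M^T}\Big(\prod_iU_i^{\mathbf M}(\varnothing)\Big)^\gamma.\tag{3}$$

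**Step 4: Averaging over samples.** Now draw the $m$ samples independently. For fixed $\mathbf M$, we have

$$\prod_iU_i^{\mathbf M}(\varnothing)=\mathbb E_{\widetilde h}\prod_iU_i(\widetilde h_i),$$

where the simulated histories $\widetilde h_i$ are independent of one another and of the samples. Once they are fixed, each run uses a context-free rule. Independence of the samples therefore gives

$$\mathbb E_{\xi^1,\dots,\xi^m}\prod_iU_i^{\mathbf M}(\varnothing)\le e^{m\Lambda}.$$

Average (3) over the samples, and use concavity of $u\mapsto u^\gamma$ together with (2):

$$\mathbb E_a\Big(\mathbb E_\xi e^{\gamma\mathcal R(\xi,\mathcal F(x))}\Big)^m\le\exp\big(6qTm^2S^2+\gamma m\Lambda\big).$$

**Step 5: Allowing training.** Apply Markov's inequality with factor $e^{2P}$, and take a union bound over the family. By Jensen's inequality, with probability at least $1-e^{-P}$, every member satisfies

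$$\mathbb E_\xi\mathcal R\le\frac1\gamma\log\mathbb E_\xi e^{\gamma\mathcal R}\le\Lambda+\frac1\gamma\Big(6qTS^2m+\frac{2P}m\Big).$$

Choose $m=\lceil\sqrt{P/(3qTS^2)}\rceil$. The bracket is at most $6qTS^2+7S\sqrt{qTP}$, and $1/\gamma\le3\kappa$. ∎

### A.2 PROOF OF PROPOSITION 4.1

Fix $\eta>0$ and put $\sigma=N^{-\eta}$. Let $f$ be the density of $e^{\beta z}$, extended by zero to $\mathbb R$. It is smooth, and induction gives

$$f^{(k)}(a)=f(a)\,a^{-k}Q_k(\log a)\qquad(a>0).$$

Here $Q_k$ is a polynomial of degree $k$ whose coefficients are bounded in terms of $k$ and $\beta_0$. Since $\beta^2=o(\log N)$, the function $f^{(k)}/f$ has norm $N^{o(1)}$ in $L^2(f)$ for each fixed $k$.

Choose a fixed integer $n$ with $2\eta n\ge6$, and define

$$f_s=\sum_{k<n}\frac{(-s)^k}{k!}f^{(2k)}.$$

Let $\mathsf P_s$ be convolution with $\mathcal N(0,2s)$. The heat equation gives

$$\partial_s(\mathsf P_sf_s)=\frac{(-s)^{n-1}}{(n-1)!}\mathsf P_sf^{(2n)}.$$

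At $s=\sigma^2/2$ we therefore have

$$\|\mathsf P_sf_s-f\|_1\le s^n\|f^{(2n)}\|_1\le N^{-6+o(1)}.$$

Next we make $f_s$ a probability density. Put $K=\exp(\beta\sqrt{24\log N})=N^{o(1)}$ and $E=[1/K,K]$. The formula for the derivatives shows that $f_s/f=1+o(1)$ uniformly on $E$. Also $\int_{E^c}f\le2N^{-12}$, so Cauchy–Schwarz gives $\int_{E^c}|f_s|\le N^{-6+o(1)}$. Finally, $\int f_s=1$.

Let $b_0$ have density proportional to $f_s\mathbf 1_E$. For large $N$, the sum of $b_0$ and an independent $\mathcal N(0,\sigma^2)$ variable is within total variation $N^{-5}$ of $e^{\beta z}$. All $TN^2$ entries can thus be coupled with failure probability at most $1/N$.

The law of $\beta^{-1}\log b_0$ is a Gaussian conditioned on an interval, with its density multiplied by $1+o(1)$. On that interval, $z\mapsto e^{\beta z}/\sigma$ is $(\beta K/\sigma)$-Lipschitz. By Lemma D.1, a vector of independent copies of $b_0/\sigma$ satisfies (1) with

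$$\kappa=2\beta^2K^2/\sigma^2=N^{2\eta+o(1)}.$$

Its entries are bounded by $B=K/\sigma=N^{\eta+o(1)}$. Letting $\eta$ tend to zero sufficiently slowly completes the proof. ∎

### A.3 PROOF OF COROLLARY 4.2

Replace each reward by its conditional expectation given $x$, so that we may take $\xi=x$. Write $\mathcal R(x,\psi)$ for the reward of a context-free rule. There are finitely many such rules. We use the duality familiar from rate–distortion theory.

Put $\lambda=C/\varepsilon$. Choose a distribution $\nu$ on rules that maximizes $\mathbb E\log Z(x)$, where

$$Z(x)=\sum_\psi\nu(\psi)e^{\lambda\mathcal R(x,\psi)}\in[1,e^\lambda].$$

Differentiating toward the point mass at any $\psi$ gives $\mathbb E[e^{\lambda\mathcal R(x,\psi)}/Z(x)]\le1$. The task with total reward $\lambda\mathcal R-\log Z$ therefore has baseline at most zero. By Theorem 4.1, with probability at least $1-e^{-P}$, every network has

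$$\mathbb E\mathcal R\le\lambda^{-1}\mathbb E\log Z+\varepsilon .$$

Call $\psi$ good for $x$ if $e^{\lambda\mathcal R(x,\psi)}\ge Z(x)/2$. Since $Z\le Z/2+\nu(\text{good})e^\lambda$, the good rules have mass at least $e^{-\lambda}/2$. A list of $\lceil2e^\lambda\log(1/\varepsilon)\rceil$ independent draws from $\nu$ misses them with probability at most $\varepsilon$. Hence some list satisfies

$$\mathbb E\max_{\psi\in\text{list}}\mathcal R(x,\psi)\ge\frac{\mathbb E\log Z-\log2}{\lambda}-\varepsilon\ge\frac{\mathbb E\log Z}\lambda-2\varepsilon .$$

Let $s(x)$ be the index of the best rule in this list. It has $O(C/\varepsilon)$ bits. ∎

## B PROOF OF SECTION 5

### B.1 PROOF OF PROPOSITION 5.1

Identify the tokens with $1,\dots,V$.

**Step 1: Schedule.** For a small constant $c_1$, put

$$h=\Big\lfloor\frac{c_1D}{S\log N}\Big\rfloor,\qquad R=\min\{\lfloor L/2\rfloor-1,N\},\qquad k=\lfloor\sqrt{N/R}\rfloor .$$

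For large $c_0$ we have $1\le h\le H$. For small $c$,

$$Rhk\ge\min\{N,h\sqrt{LN}/5\}\ge|J|.$$

Split $J$ into at most $Rh$ nonempty groups of size at most $k$. Assign at most $h$ groups to each of $R$ rounds. A round occupies two layers, and each of its groups uses its own head in each layer. Give each round a separate set of $k^2$ relay positions, which is possible because $Rk^2\le N$. Relays may also be sources or destinations.

**Step 2: Cancelling interference.** Consider a group $J'$ of size $k'$, and use $k'^2$ of its round's relays. Let $A,A'$ be its two patterns, with weights $a,a'$ and normalizers $Z,Z'$. We seek gains $\alpha_r$ such that

$$\sum_rA_{j,r}\,\alpha_r\,A'_{r,i}=\mathbf 1[j=\tau(i)]\qquad(i\in J',\ j\in\tau(J')).\tag{4}$$

Consider the square matrix whose column $r$ is $(a'_{i,r}a_{r,j})_{i,j}$. Its columns are independent. Condition on all columns except $r$, and choose a unit vector $\Theta=(\Theta_{ij})$ orthogonal to them. Some entry satisfies $|\Theta_{i_0j_0}|\ge1/k$.

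Each weight has density bounded by $N$, for large $N$. Put $\zeta=N^{-4}$. Varying $a_{r,j_0}$ shows that $|\sum_j\Theta_{i_0j}a_{r,j}|\ge\zeta/k$, except with probability $2N\zeta$. Varying $a'_{i_0,r}$ then gives

$$\Big|\sum_{i,j}\Theta_{ij}a'_{i,r}a_{r,j}\Big|\ge\zeta^2/k,$$

except with a further probability $2N\zeta$.

There are at most $N^2$ columns over all groups. With high probability, each is at distance at least $N^{-9}$ from the span of the other columns of its matrix. Every matrix is then invertible, and each row of its inverse has norm at most $N^9$.

With high probability, all weights of the heads in use also have size at most $N$. Their pattern entries are then at most $N$ in size, and their normalizers are at most $N^2$. Solving (4) for the unknowns $\alpha_r/Z_r$ gives $|\alpha_r|\le N^{14}$.

Round each gain to a multiple of $2^{-p_0}$, where $p_0=O(\log N)$ and $p_0\le p$. Let the sources send their tokens through $A$, and let the relays send their received numbers times their gains through $A'$. All other positions send zero. Destination $i$ receives $x_{\tau(i)}$ with error at most

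$$N^2(N^2V+1)2^{-p_0}\le1/4$$

for suitable $p_0$. This includes the rounding of values. All values have polynomial size, so none overflows when $c_0$ is large.

**Step 3: Implementation.** Let $M$ be an integer, polynomial in $N$, that bounds all the numbers above. For $|z|\le M$ and an integer $e\ge0$, the gate

$$\mathrm{gate}(z,e)=\sigma_R(z-Me)-\sigma_R(-z-Me)$$

equals $z$ if $e=0$, and zero otherwise.

The positional embedding stores three integers: the group for which the position is a source, the group for which it is a destination, and the round in which it is a relay. Zero means none. It also stores their squares. Thus $(u-u_0)^2$ is affine in the hidden state for each stored integer $u$ and each constant $u_0$, and a gate can test whether $u=u_0$.

The embedding also stores the $O(\log N)$ two's-complement digits of each of the position's at most $h$ gains. Unused gains are zero. Write a gain as $\sum_l\omega_l\delta_l$, with digits $\delta_l\in\{0,1\}$ and fixed signed powers of two $\omega_l$. If $u$ is the stored relay round, the output required in round $u_0$ is

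$$\sum_l\omega_l\,\mathrm{gate}\big(z,\ 1-\delta_l+(u-u_0)^2\big).$$

Give each of the $h$ heads one send coordinate and one receive coordinate, and reserve one answer coordinate. A feed-forward layer clears a coordinate $z$ by subtracting $\mathrm{gate}(z,0)$. The layers act as follows.

1. The first layer loads the send coordinates of the sources for round one.
2. The first layer of each round transmits, replaces the send coordinates by the relay outputs, and clears the receive coordinates.
3. The second layer transmits and gates the result into the answer coordinate of each destination. It also clears both sets of coordinates and loads the next sources.
4. A final layer converts the answer to a one-hot code.

For the last step, use differences of the functions

$$\sigma_R(2(z-v)+3/2)-\sigma_R(2(z-v)+1/2).$$

This function equals $1$ for $z\ge v-1/4$ and $0$ for $z\le v-3/4$.

The construction uses $2R+2\le L$ layers, and $O(h\log N+V)$ coordinates and hidden units per layer. These fit when $c_1$ is small and $c_0$ is large. All parameters lie in $\mathbb F_p$, and unused parameters are zero. ∎

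### B.2 PROOF OF PROPOSITION 5.2

**Step 1: Sharp heads.** Call a head sharp at position $i$ if some entry of its $i$-th column is at least $3/4$. Call the index of that entry its target. We show that sharpness has probability at least $1/20$ for large $N$.

Let $\Pr(z>u)=1/N$, and let $\varphi$ be the standard normal density. Then $\beta\ge3.5u$ and $\varphi(u)=(1+o(1))u/N$. Hence

$$\mathbb E\big[e^{\beta(z-u)}\mathbf 1_{z<u}\big]\le\frac{\varphi(u)}{\beta-u}\le\frac{0.4+o(1)}N .$$

A specified $z_j$ exceeds $u+1/u$ with probability $(e^{-1}+o(1))/N$, and then $e^{\beta(z_j-u)}>3$. The other $N-1$ variables are all below $u$ with probability at least $e^{-1}$. Conditional on this, Markov's inequality shows that their terms $e^{\beta(z-u)}$ sum to at most $1$ with probability at least $1/2$. The resulting events are disjoint over $j$, and $e^{-2}/2>1/20$.

**Step 2: Mixing.** Use $2n$ layers, where $n=\lceil2\log_2N\rceil$, with $H_0=\lceil\log^4N\rceil$ heads each. By a Chernoff bound, with high probability every position has at least $h=\lfloor H_0/40\rfloor$ sharp heads in every layer. Keep the first $h$. Conditional on which heads are sharp, their targets are independent and uniform.

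Number the layers backward. Let $Q_l(i,j)$ be the fraction of the kept heads at position $i$ in layer $l$ that target $j$. With high probability, for every $l$:

- all column sums of $Q_l$ are $1+O(\log^{-3/2}N)$, by a Chernoff bound;
- $\|Q_l-\mathbf 1\mathbf 1^\top/N\|\le1/2$, by Lemma D.2 with $M=v=1/h$.

The first property shows that a product of at most $2n$ consecutive matrices has column sums $1+o(1)$. By the second, each matrix maps zero-sum row vectors to zero-sum row vectors of at most half the norm. A product of $n$ consecutive matrices therefore has all entries $(1+o(1))/N$.

**Step 3: Paths.** For each $i\in J$, independently, follow the chain $Q_1,\dots,Q_n$ from $i$. Then follow $Q_{n+1},\dots,Q_{2n}$, conditioned on ending at $\tau(i)$.

At any time in the first half, the expected number of paths at a position $j$ is at most $1+o(1)$, by the column sums. Write $Q_{s\to t}=Q_{s+1}\cdots Q_t$. At a time $l>n$, the expected number is

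$$\sum_{i\in J}\sum_w\frac{Q_{0\to n}(i,w)}{Q_{n\to2n}(w,\tau(i))}\,Q_{n\to l}(w,j)\,Q_{l\to2n}(j,\tau(i))\le1+o(1).$$

Indeed, the fraction is $1+o(1)$, the sum over $w$ is a column sum, and the sum over $i$ is at most a row sum because $\tau$ is injective. A Chernoff bound and a union bound give a choice of paths with $O(\log N)$ paths at every position and time.

**Step 4: Implementation.** Tokens travel along the reversed paths, written as nonzero binary codes. Each position holds its current codes in $S=O(\log N)$ coordinates, and every head transmits all of them. A sharp head delivers each bit of its target within error $1/4$. All received numbers lie in $[0,1]$.

For each layer, each of the $S$ new bits, and each of the $H_0S$ received numbers $y$, store a selector $e\in\{0,1\}$ in the positional embedding. Set $e=0$ exactly when the paths require that bit to be read from $y$. The feed-forward layer computes the new bit by summing

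$$\sigma_R(2y-1/2-2e)-\sigma_R(2y-3/2-2e).$$

This expression recovers the selected bit exactly, and vanishes when $e=1$. Old coordinates are cleared as in B.1. A final feed-forward layer converts the delivered binary code to a one-hot code. The embedding size and feed-forward width are $O(nH_0S^2)=O(\log^7N)$. ∎

### B.3 PROOF OF THEOREM 5.1

Parts 2 and 3 follow from Propositions 5.1 and 5.2 with $\tau(i)=i-1$.

For part 1, give each position $i\ge2$ the reward $\lambda(\mathbf 1[o_i=x_{i-1}]-1/V)$. Fix a context-free rule and reveal $x_N,x_{N-1},\dots,x_1$ in this order. Each guess is correct with conditional probability $1/V$. Hoeffding's lemma gives $\Lambda\le\lambda^2(N-1)/8$.

Let $C_*=N^{o(1)}D\sqrt{LN}\le N^{1-\varepsilon/2+o(1)}$ be the bound of Corollary 4.1. Taking $\lambda=\sqrt{8C_*/(N-1)}$ bounds the accuracy by

$$\frac1V+\frac\lambda8+\frac{C_*}{\lambda(N-1)}=\frac1V+\sqrt{\frac{C_*}{2(N-1)}}.\qquad∎$$

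## C PROOF OF SECTION 6

**Step 1: A product inequality.** Let $Q$ be the transition matrix. Choose a constant $\ell$ such that $|Q^\ell(u,v)/\pi(v)-1|\le1/2$ for all $u,v$. All norms below are with respect to $\pi$.

We claim that $\|Q^\ell\phi\|_4\le\|\phi\|_2$ for $\phi\ge0$. Normalize $\phi$ to have mean one, and put $s=\|\phi-1\|_2^2$ and $y=Q^\ell\phi-1$. Then $\mathbb Ey=0$ and $|y|\le\sqrt s/2$. Using $4y^3\le2y^2+2y^4$,

$$\mathbb E(1+y)^4\le1+8\mathbb Ey^2+3\mathbb Ey^4\le(1+s)^2,$$

which proves the claim.

Let $f_i\ge0$ satisfy $\mathbb E_\pi f_i\le1$. Hölder's inequality and the claim give

$$\|f_i^{1/4}Q^\ell\phi\|_2\le\|\phi\|_2.$$

Iterating backward along one residue class modulo $\ell$ shows that the product of the $f_i(w_i)^{1/4}$ over that class has expectation at most $1$. Hölder's inequality across the $\ell$ classes then yields

$$\mathbb E\prod_{i=1}^Nf_i(w_i)^{1/(4\ell)}\le1.\tag{5}$$

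**Step 2: Bounding the improvement.** Use the rewards

$$r_i=\frac{\mathbf 1[i\text{ masked}]}{4\ell}\log\frac{o_i(w_i)}{\pi(w_i)},$$

with reward zero at unmasked positions. A context-free rule outputs a fixed distribution $o_i$ whenever position $i$ is masked. Condition on the set of masked positions, which is independent of the text. Apply (5) with $f_i=o_i/\pi$ at masked positions and $f_i=1$ elsewhere. This gives $\Lambda\le0$.

The expected reward of a model is $\rho N(\mathsf H(\pi)-\mathcal L)/(4\ell)$. Theorem 4.1 therefore gives

$$\mathsf H(\pi)-\mathcal L\le\frac{4\ell C}{\rho N},$$

which is the second statement of Theorem 6.1. If $LD^2\le N$, Corollary 4.1 gives the bound $N^{o(1)}D\sqrt{L/N}$ in the same way. Otherwise the improvement is at most the constant $\mathsf H(\pi)$.

**Step 3: Attaining the improvement.** Apply Proposition 5.1 with $\tau(i)=i-1$ and the largest permitted set $J\subseteq\{2,\dots,N\}$, treating [MASK] as a token. Let the decoder output $Q(x_{i-1},\cdot)$ when it receives the code of an unmasked token, and $\pi$ otherwise.

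Mix these distributions with a $1/N$ fraction of the uniform distribution. Their logits are then an affine function of the one-hot code, with coefficients of size $O(\log N)$. This mixing, together with rounding to $\mathbb F_p$, increases the loss by $O(1/N)$. The improvement is at least

$$(1-\rho)I\,\frac{|J|}N-O(1/N)=\Omega\Big(\min\Big\{1,\frac{D\sqrt{L/N}}{S\log N}\Big\}\Big).$$

Since $S\log N=N^{o(1)}$, this proves Theorem 6.1. ∎

## D SUPPORTING LEMMAS

A law satisfies $\mathrm{LSI}(\kappa)$ if $\mathrm{Ent}(\phi^2)\le2\kappa\,\mathbb E\|\nabla\phi\|^2$ for all smooth $\phi$. The first three facts below are standard (Bakry, Gentil & Ledoux, 2014). The fourth is due to Bobkov, Gentil & Ledoux (2001).

**Lemma D.1.**

1. *A standard Gaussian conditioned on an interval satisfies $\mathrm{LSI}(1)$.*
2. *Multiplying a density by a positive function whose supremum is at most twice its infimum, and renormalizing, at most doubles $\kappa$.*
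3. *Taking a $K$-Lipschitz image multiplies $\kappa$ by at most $K^2$. Taking products preserves $\kappa$.*
4. *An absolutely continuous law satisfying $\mathrm{LSI}(\kappa)$ satisfies (1).*

**Lemma D.2** (Tropp, 2012). *Let $Y_k$ be independent centered $N\times N$ matrices with $\|Y_k\|\le M$. Suppose that $\|\sum_k\mathbb EY_kY_k^\top\|$ and $\|\sum_k\mathbb EY_k^\top Y_k\|$ are at most $v$. Then*

$$\Pr\Big(\Big\|\sum_kY_k\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2v+2Mt/3}\Big).$$
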